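# L∞ Layers and the Location of False Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $L_\infty$ layer fitted with $q$ regressors to $N$ independent observations from a common density misses a new observation with a probability that is known to be Beta distributed. This paper determines at which inputs the misses occur. For polynomial or trigonometric regressors in one variable we prove a *local Beta law*, governed by the arcsine or the uniform measure $\nu$, respectively. We assume that the densities and the size of the output are bounded by powers of $N$, and that the inputs are everywhere denser, by a fixed factor, than $q$ points drawn from $\nu$. With high confidence, the probability of a false prediction with input in an interval $I$ is then $(1+o(1))\,q\nu(I)/N$ for all $I$ with $q\nu(I)\gg\log^3N$. Its distribution is asymptotically Beta when $q\nu(I)\gg\log^6N$. Neither the regression function nor the profile of the noise enters this law. We also treat sparser inputs, where prediction can fail on whole intervals, and give local upper bounds in several variables.

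*Keywords:* System identification; Interval prediction; $L_\infty$ regression; Conditional coverage; Equilibrium measure.

## 1. INTRODUCTION

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent observations of an input $x\in X\subseteq\mathbb R^p$ and an output $y\in\mathbb R$, drawn from a probability $\mathbf{Pr}$ that has a density. Given regressors $f(x)=[f_1(x)\ \cdots\ f_q(x)]^T$, let $\beta^*$ and $h^*$ be the solution and the value of

$$\min_\beta\ \max_{i=1,\dots,N}|y_i-f(x_i)^T\beta|. \tag{1}$$

The $L_\infty$ *layer* is the set $\{(x,y):|y-f(x)^T\beta^*|\le h^*\}$, and its section at a new input is used as a prediction interval. For $A\subseteq X$, define

$$\eta(A):=\mathbf{Pr}\{x\in A\ \text{ and }\ |y-f(x)^T\beta^*|>h^*\}.$$

Since the layer depends on the observations, $\eta$ is a random measure on $X$.

Garatti and Campi [2009] proved that its total mass $\eta(X)$ is pivotal: it has the Beta distribution with parameters $q+1$ and $N-q$, for every $\mathbf{Pr}$ and all non-redundant regressors. This fact belongs to the theory of scenario optimization, Campi and Garatti [2008]. It has been extended to other interval predictors in Garatti et al. [2019], to the joint law of the risks of the empirical costs in Carè et al. [2015], and to general decision rules in Calafiore [2026]. Garatti et al. [2026] assess several risks at once, a posteriori.

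A prediction, however, is made after the input has been seen. What matters then is the conditional probability $\eta(A)/\mathbf{Pr}_x(A)$, where $A$ is a small region around that input and $\mathbf{Pr}_x$ is the distribution of $x$. The total mass does not reveal it. Informative distribution-free guarantees at every single $x$ are impossible, see Vovk [2012] and Barber et al. [2021], and guarantees over classes of regions are usually obtained by calibrating the predictor for that purpose, as in Gibbs et al. [2025]. The $L_\infty$ layer has constant width and no such calibration. One would therefore expect its errors to gather where the noise is large.

### 1.1 Results of this paper

We show that, for high-order polynomial and trigonometric regressors in one variable, this expectation is wrong. Under polynomial bounds on the densities and on the output, and provided that no interval is short of inputs, Theorem 1 gives

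$$\mathbf{Pr}\{\text{false prediction}\mid x\in I\}\ \approx\ \frac qN\cdot\frac{\nu(I)}{\mathbf{Pr}_x(I)},$$

where $\nu$ is the arcsine measure for polynomials and the uniform measure for trigonometric sums. In this setting:

1. pivotality extends, asymptotically, from the total mass of $\eta$ to its values on intervals. These have a joint Dirichlet law, on intervals as short as a polylogarithmic multiple of $1/q$;
2. local reliability can be assigned by input design. If the inputs are drawn from $\nu$, the layer is asymptotically equally reliable on all such intervals, even with a wrong model and heteroscedastic noise.

Theorem 2 removes the requirement that inputs be dense. Theorem 3 gives local upper bounds for general regressors and in several variables. We do not prove a two-sided law on small regions in several variables.

The core of the proof is that the points of support of (1) are *rigid*: their number in any interval is fixed by the inputs up to $O(\log^2N)$. The closest classical result is that of Kadec [1960]. It states that the alternation points of best polynomial approximations of a continuous function follow the arcsine law along a subsequence of degrees, with a counting error of about $q^{1/2}$. Along other degrees the law may fail, Lorentz [1984]. We find that a small amount of noise rules out such failures with high probability.

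Studying a perturbed linear program through a planar projection is an idea from smoothed analysis, Spielman and Teng [2004]. Bounds on interpolation nodes similar to our Lemma 3 go back to Erdős [1942] and Blatt [1992]. Other borrowed tools are credited where they are used.

## 2. MAIN RESULT

Throughout, $q\ge2$, $d:=q+1$ and $N>d$. The letter $C$ denotes constants that depend only on $p$ and on the parameters $a$, $\varepsilon$ introduced below. In limits as $N\to\infty$ these three parameters are fixed, while $q$ and $\mathbf{Pr}$ may vary.

### 2.1 False predictions and points of support

**Condition 1.** For every $\beta\ne0$, $f(x)^T\beta\neq0$ for almost every $x$. ∗

An observation is a *point of support* if its removal lowers the value of (1). Garatti and Campi [2009] show that under Condition 1, for any sample of size at least $d$, almost surely the solution is unique, there are exactly $d$ points of support, and these alone produce the same layer. As $\mathbf{Pr}$ has a density, they are almost surely the only observations on the boundary of the layer.

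Let $K(A)$ be the number of points of support with input in $A$. Our first step links $\eta$ to $K$. It changes the intensity of a Poisson sample, as Zuyev [1999] does for stopping sets.

**Proposition 1.** Under Condition 1, for every measurable $A$ and $t>0$, with probability at least $1-2N^{3/2}e^{-t}$,

$$K(A)-\sqrt{2tK(A)}\ \le\ N\eta(A)\ \le\ K(A)+\sqrt{2tK(A)}+t.\qquad *$$

**Proof.** Regard $\eta$ and $K$ as functions of the $d$ points of support, listed in random order. A given set of $d$ observations is the support exactly when its layer contains the others. The support therefore has density $\binom Nd(1-\eta(X))^{N-d}$ with respect to $\mathbf{Pr}^d$.

For a function $w$ on $X$ bounded between two positive constants, define

$$\mathrm d\mathbf Q_w:=\frac{N^d}{d!}\prod_{i=1}^d w(x_i)\,\exp\Big(-N\int w\,\mathrm d\eta\Big)\,\mathrm d\mathbf{Pr}^d. \tag{2}$$

Let $\bar w=\int w\,\mathrm d\mathbf{Pr}_x$. Draw a sample from $\mathbf{Pr}_w:=w\mathbf{Pr}/\bar w$ whose size is Poisson with mean $N\bar w$. Summing the density of the support over the sample sizes $m\ge d$ gives (2). Thus $\mathbf Q_w$ is the law of the support of this sample on the event $m\ge d$, and its mass is at most one.

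The support of the original sample has density $\psi(N\eta(X))$ with respect to $\mathbf Q_1$, where

$$\psi(u):=\frac{N!}{(N-d)!\,N^d}\Big(1-\frac uN\Big)_+^{N-d}e^{u}\ \le\ \psi(d)\ \le\ \sqrt{\frac N{N-d}}. \tag{3}$$

The last inequality holds because $n!\,e^n/n^{n+1/2}$ is decreasing. Taking $w=1-\lambda\mathbf 1_A$ with $\lambda<1$, we obtain

$$\mathbf E\big[\mathbf 1_{\{K(A)=k\}}e^{\lambda N\eta(A)}\big]\le\sqrt N\,(1-\lambda)^{-k}.$$

The last factor is the moment generating function of a Gamma variable of shape $k$. Its Chernoff bounds at $k-\sqrt{2tk}$ and at $k+\sqrt{2tk}+t$ are at most $e^{-t}$, see Section 2.4 of Boucheron et al. [2013]; for $k=0$, let $\lambda\uparrow1$. Summing over the $d+1\le N$ values of $k$ completes the proof. ∗

### 2.2 The local Beta law

Fix $a\ge1$.

**Condition 2.** The conditional density of $y$ given $x$ is at most $N^a$, and $\mathbf{Pr}\{|y|>N^a\}\le a/N^2$. ∗

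Any fixed distribution with bounded conditional density and with $\mathbf E|y|^\gamma<\infty$ for some $\gamma>0$ satisfies this condition for a suitable $a$. No smoothness in $x$ is required, and the noise may be as small as a negative power of $N$.

**Condition 3.** One of the following two cases holds, and $\mathrm d\mathbf{Pr}_x/\mathrm d\nu\le N^a$.

- **(P)** $X=[-1,1]$, the regressors span the polynomials of degree less than $q$, and $\nu(\mathrm dx)=\mathrm dx/(\pi\sqrt{1-x^2})$. We set $\delta(x,x')=|x-x'|$.
- **(T)** $X$ is the circle $\mathbb R/2\pi\mathbb Z$, $q$ is odd, the regressors span the trigonometric polynomials of degree at most $(q-1)/2$, and $\nu$ is the uniform probability. We set $\delta(x,x')=|\sin((x-x')/2)|$, and "interval" means arc. ∗

Condition 3 implies Condition 1.

**Theorem 1.** Assume Conditions 2 and 3. Suppose that, for some $\varepsilon\in(0,1]$,

$$N\,\mathbf{Pr}_x(I)\ \ge\ (1+\varepsilon)\,q\,\nu(I)-a\log N\quad\text{for all intervals }I. \tag{4}$$

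(i) With probability at least $1-C/N$, simultaneously for all intervals $I$,

$$\big|N\eta(I)-q\nu(I)\big|\ \le\ C\Big(\sqrt{q\nu(I)\log N}+\log^3N\Big).$$

(ii) Fix $r$, and let $I_1,\dots,I_r$ be disjoint intervals, possibly depending on $N$, with $\min_j q\nu(I_j)/\log^6N\to\infty$. Let $(D_1,\dots,D_r,1-\sum_jD_j)$ be Dirichlet distributed with parameters

$$k_j=(q+1)\nu(I_j),\quad j=1,\dots,r,\qquad\text{and}\qquad N+1-\textstyle\sum_jk_j .$$

Then, as $N\to\infty$,

$$\sup_{z\in\mathbb R^r}\Big|\mathbf{Pr}^N\{\eta(I_j)\le z_j\ \forall j\}-\mathrm{Prob}\{D_j\le z_j\ \forall j\}\Big|\to0.\qquad *$$

The proof is in Section 3. For a single interval, (ii) says that $\eta(I)$ is asymptotically Beta with parameters $(q+1)\nu(I)$ and $N+1-(q+1)\nu(I)$. For $I=X$, these are the parameters of the exact law of Garatti and Campi [2009]. The constants have not been optimized.

If $\mathbf{Pr}_x=\nu$, then (4) holds as soon as $N\ge(1+\varepsilon)q$. The factor $1+\varepsilon$ cannot be replaced by a number smaller than one, because $\eta(I)\le\mathbf{Pr}_x(I)$.

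Some noise is also necessary. Let $y$ be a random sign on an interval $A$ and zero elsewhere, plus a noise uniform on $[-\tau,\tau]$. If $q+1$ of the observed signs alternate, the unique noiseless solution is $\beta=0$, $h=1$, by the alternation theorem (Cheney [1999]). As $\tau\to0$ the layer converges to $\{|y|\le1\}$, so that eventually all false predictions occur in $A$.

### 2.3 Sparse inputs

When (4) fails, the location of the false predictions is still decided by the inputs. Call *Fekete set* a set of $q$ observed inputs that maximizes $\prod_{k<l}\delta(x_k,x_l)$, with ties broken by index. Let $\Phi(I)$ be the number of its points in $I$. The outputs play no part in $\Phi$.

**Theorem 2.** Assume Conditions 2 and 3.

(i) With probability at least $1-C/N$, simultaneously for all intervals $I$,

$$|K(I)-\Phi(I)|\le C\log^2N,\qquad|N\eta(I)-\Phi(I)|\le C\Big(\sqrt{\Phi(I)\log N}+\log^2N\Big).$$

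(ii) Let $\mathbf{Pr}_x$ be fixed, with $\mathrm d\mathbf{Pr}_x/\mathrm d\nu$ bounded, and let $q/N\to\alpha\in(0,1)$. Then $\eta(I)\to\alpha\nu_\alpha(I)$ in probability for every interval $I$, where $\nu_\alpha$ minimizes

$$\mathcal E(\mu):=-\iint\log\delta(x,x')\,\mu(\mathrm dx)\,\mu(\mathrm dx')$$

over the probability measures $\mu$ with $\alpha\mu\le\mathbf{Pr}_x$. ∗

The measure $\nu_\alpha$ is the constrained equilibrium measure of Rakhmanov [1996] and Dragnev and Saff [1997]. It exists and is unique, since $\mathcal E$ is finite, lower semicontinuous and strictly convex on this compact convex set. On an interval of positive probability where the constraint holds with equality, the conditional probability of false prediction tends to one.

### 2.4 Other regressors

For general regressors, a region can be charged only for the parameters that it uses. Let $U$ be an $N\times q$ matrix with orthonormal columns and the same range as $[f_j(x_i)]$, and let $U_A$ consist of the rows with $x_i\in A$. For $\kappa\ge2$, the *local dimension* $q_\kappa(A)$ is the number of singular values of $U_A$ larger than $N^{-(2a+4)\kappa}$. It depends on the inputs only. Counting dimensions in this way follows Landau [1967].

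**Theorem 3.** Assume Conditions 1 and 2.

(i) For every measurable $A$ and $\kappa\ge2$, with probability at least $1-C/N$,

$$N\eta(A)\le\frac{\kappa}{\kappa-1}\,q_\kappa(A)+C\Big(\sqrt{q_\kappa(A)\log N}+\log N\Big).$$

(ii) Let the model be the tensor product of $p$ copies of a model of type (P) or (T) with $q_0$ regressors, so that $q=q_0^p$. Suppose that $\mathrm d\mathbf{Pr}_x/\mathrm d\nu^p\ge2(8p)^p\,q\log N/N$, and fix $\gamma\in(0,1)$. With probability at least $1-C/N$,

$$\eta(A)\le(1+\gamma)\,\frac qN\,\nu^p(A)$$

for all boxes $A=I_1\times\dots\times I_p$ with $\min_jq_0\nu(I_j)\ge C\gamma^{-2}\log^2N$. ∗

If also $q_0/\log^2N\to\infty$, part (ii) applies to any fixed box and to the boxes that make up its complement. Since $N\eta(X)/q\to1$, we then have $N\eta(A)/q\to\nu^p(A)$ in probability.

### 2.5 An example

Let $x$ be uniform on the circle, and let $y$ be a bounded function of $x$ plus Gaussian noise. The noise has standard deviation $1$ on one half of the circle and $0.01$ on the other. A band of constant width around the true function that misses 10% of the outputs misses about 20% on the first half and practically none on the second. By Theorem 1, a trigonometric $L_\infty$ layer with $q/N\to0.1$ instead misses, in the limit, 10% on each half.

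Next, let $x$ be uniform on $[-1,1]$ and use polynomials with $q/N\to\alpha$. Under Condition 2, Theorem 2 shows that the conditional probability of false prediction on an interval converges to the average on that interval of

$$\frac2\pi\arcsin\Big(\min\Big\{1,\frac{\alpha}{\sqrt{1-x^2}}\Big\}\Big). \tag{5}$$

The measure $\nu_\alpha$ for this case is known from Rakhmanov [1996], and is easily checked. Let $\mu$ be the average, over $t\in[0,\alpha]$, of the arcsine laws on $\{x^2\le1-t^2\}$. Then (5) is the density of $\alpha\mu$ with respect to $\mathbf{Pr}_x$. The potential $-\int\log|x-x'|\,\mu(\mathrm dx')$ is constant on $\{x^2\le1-\alpha^2\}$ and smaller outside, where $\alpha\mu=\mathbf{Pr}_x$. So the derivative of $\mathcal E$ at $\mu$ is nonnegative in every feasible direction, and $\mu=\nu_\alpha$.

For $\alpha=0.1$, formula (5) gives:

| $x$ | $0$ | $0.9$ | $0.99$ | $\ge0.995$ |
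|---|---|---|---|---|
| false prediction | 6.4% | 14.7% | 50.2% | 100% |

With arcsine inputs, the same regressors give 10% throughout.

## 3. PROOF OF THE MAIN THEOREM

In this section Conditions 2 and 3 hold, and $\mathcal F$ is the span of the regressors. Arbitrary values at $q$ distinct points are interpolated by exactly one element of $\mathcal F$. An element that vanishes at $q-1$ distinct points $x_k$ has modulus proportional to $\prod_k\delta(x,x_k)$.

We use the coordinate $u\in[0,1]$, with $x=-\cos\pi u$ in case (P) and $x=2\pi u$ in case (T), in which $\nu$ is Lebesgue measure. In both cases, for all $x\in X$ and $t>0$,

$$\int\log\delta(x,x')\,\nu(\mathrm dx')=-\log2,\qquad\nu\{x':\delta(x,x')<t\}\le\sqrt t. \tag{6}$$

By the second relation and Condition 3, with probability at least $1-1/N$,

$$\delta(x_k,x_l)\ge s:=N^{-2a-6}\quad\text{for all }k\ne l. \tag{7}$$

**Definition 1.** (stable set). For a set $\mathcal S$ of $q$ inputs and $\xi\in\mathcal S$, let $\ell^{\mathcal S}_\xi\in\mathcal F$ be equal to one at $\xi$ and to zero on the rest of $\mathcal S$. The set $\mathcal S$ is *$\Lambda$-stable* if $|\ell^{\mathcal S}_\xi(x_k)|\le\Lambda$ for all $\xi\in\mathcal S$ and $k=1,\dots,N$. ∗

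We show that the support contains a stable set, and that all stable sets have nearly the same number of points in every interval. The first fact rests on a deterministic lemma.

**Lemma 1.** Fix distinct inputs, indexes $i\ne j$, values $y_k$ for $k\neq i,j$, and $h>0$. Suppose that

$$\mathcal P_h:=\{g\in\mathcal F:\ |y_k-g(x_k)|\le h,\ k\ne i,j\}$$

is nonempty and that none of its points has more than $q$ active constraints. Then its image $\Pi_h$ under $g\mapsto(g(x_i),g(x_j))$ is a two-dimensional convex polygon with at most $4qN$ sides. ∗

**Proof.** The set $\mathcal P_h$ is bounded because $N-2\ge q$. Active constraints are linearly independent, so $\mathcal P_h$ has dimension $q$, and a face with $m$ active constraints has dimension $q-m$. By interpolation, the image of that face has dimension $\min\{2,q-m\}$.

Hence the preimage of a vertex of $\Pi_h$ is a vertex of $\mathcal P_h$, and the preimage of a side is an edge, with a set $E$ of $q-1$ active indexes. The edges above two adjacent sides share a vertex, so their sets $E$ differ by the exchange of one index.

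The direction of an edge vanishes at $x_k$ for $k\in E$. The absolute slope of the corresponding side is therefore

$$\prod_{k\in E}\tau_k,\qquad\tau_k:=\frac{\delta(x_j,x_k)}{\delta(x_i,x_k)}\in(0,\infty).$$

Cut the boundary of $\Pi_h$ at its extreme points in the coordinate directions. This gives at most four arcs. By convexity, each can be traversed so that the absolute slope strictly increases. At every vertex along the arc, an index $k$ is then replaced by an index $k'$ with $\tau_{k'}>\tau_k$.

Rank the indexes by increasing $\tau_k$. The sum of the ranks over $E$ strictly increases along the arc, and it is an integer between $1$ and $qN$. So each arc has at most $qN$ sides. ∗

**Lemma 2.** With probability at least $1-C/N$, some $q$ of the inputs of the points of support form an $N^{4a+6}$-stable set. ∗

**Proof.** Let $\Lambda=N^{4a+6}$ and $g^*=f^T\beta^*$, and let $B$ index the points of support. The optimality conditions for (1) provide numbers $c_k$, $k\in B$, with

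$$\sum_Bc_kf(x_k)=0,\qquad\sum_B|c_k|=1,\qquad y_k-g^*(x_k)=h^*\operatorname{sign}c_k.$$

No $c_k$ is zero, since any $q$ of the vectors $f(x_k)$ are independent. For any other outputs $y'_k$, the value of (1) is at least $\sum_Bc_ky'_k$, with equality at $y'=y$.

Let $i$ be the first index that maximizes $|c_i|$, so that $|c_i|\ge1/d$. Let $\mathcal S=\{x_k:k\in B,\ k\ne i\}$ and write $\ell_j=\ell^{\mathcal S}_{x_j}$. Note that $|\ell_j(x_i)|=|c_j/c_i|\le1$.

Now fix a pair $i\ne j$, and condition on all inputs and on the outputs $y_k$, $k\ne i,j$. The value of (1) is a convex Lipschitz function $H$ of $(y_i,y_j)$. Let $Z\subseteq\mathbb R^2$ be the set of pairs $(y_i,y_j)$ for which the almost sure properties of Section 2.1 hold, $0<H\le N^a$, the index selected above is $i$, $j\in B$, and $\max_k|\ell_j(x_k)|>\Lambda$. We bound the area of $Z$.

For almost all values of the other outputs, the hypothesis of Lemma 1 on active constraints holds for all but finitely many $h$. Indeed, $q+1$ active constraints imply $\sum\tilde c_ky_k=h\sum\pm\tilde c_k$, where $\tilde c$ is the linear relation among the corresponding vectors $f(x_k)$, and the left-hand side is almost surely nonzero.

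Take such an $h$ and a point of $Z$ with $H=h$. Then $g^*\in\mathcal P_h$, with active set $E=B\setminus\{i,j\}$. Every $g\in\mathcal P_h$ satisfies

$$c_ig(x_i)+c_jg(x_j)=-\sum_Ec_kg(x_k)\le\sum_E\big(|c_k|h-c_ky_k\big),$$

with equality exactly on the edge $\mathcal P_h\cap(g^*+\mathbb R\ell_j)$. This edge therefore projects onto the side of $\Pi_h$ with outward normal $(c_i,c_j)$.

The endpoints of the edge differ by $t\ell_j$ for some $t$. Since $|\ell_j|\le1$ at $x_i$ and $x_j$, we have $|\ell_j(x_k)|>\Lambda$ for some $k\ne i,j$. The $k$-th constraint forces $|t|\le2h/\Lambda$. So the side has length at most $2\sqrt2\,h/\Lambda$.

The point $(y_i,y_j)$ lies on the translate of this side by $h(\operatorname{sign}c_i,\operatorname{sign}c_j)$, a vector determined by the side. By Lemma 1,

$$\operatorname{length}\big(Z\cap\{H=h\}\big)\le8\sqrt2\,qNh/\Lambda .$$

On $Z$, the vector $(c_i,c_j)$ is a subgradient of $H$, so $|\nabla H|\ge1/d$ almost everywhere on $Z$. The coarea formula $\int_Z|\nabla H|=\int\operatorname{length}(Z\cap\{H=h\})\,\mathrm dh$ now gives

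$$\operatorname{area}(Z)\le d\int_0^{N^a}\frac{8\sqrt2\,qNh}{\Lambda}\,\mathrm dh\le\frac{6N^{2a+3}}\Lambda .$$

The conditional density of $(y_i,y_j)$ is at most $N^{2a}$. Summing over $i,j$, the probability that $\mathcal S$ is not $\Lambda$-stable while $h^*\le N^a$ is at most $6/N$. Finally, $h^*\le\max_k|y_k|\le N^a$ with probability at least $1-a/N$. ∗

**Lemma 3.** If (7) holds and $\mathcal S$, $\mathcal T$ are $\Lambda$-stable, then for all intervals $I$

$$\big|\#(\mathcal S\cap I)-\#(\mathcal T\cap I)\big|\le C\log N\,\log(N\Lambda).\qquad *$$

**Proof.** We use stability only through $|\ell^{\mathcal S}_\xi(\zeta)\,\ell^{\mathcal T}_\zeta(\xi)|\le\Lambda^2$, for $\xi\in\mathcal S\setminus\mathcal T$ and $\zeta\in\mathcal T\setminus\mathcal S$.

In case (T), substitute $t=\tan((x-x_0)/2)$, where $x_0+\pi$ is the midpoint of a gap between inputs. Then $\mathcal F$ becomes the space of polynomials in $t$ of degree less than $q$, multiplied by $(1+t^2)^{-(q-1)/2}$. This factor cancels in the products above. In both cases we may thus work with algebraic polynomials. After rescaling, the nodes are at least $1$ apart and have diameter at most $\bar D:=4/s^2$.

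Assume $\mathcal S\ne\mathcal T$, and put $R(z)=\prod_{\mathcal S}(z-\xi)/\prod_{\mathcal T}(z-\zeta)$. In partial fractions,

$$R(z)=1+\sum_{\mathcal T\setminus\mathcal S}\frac{r_\zeta}{z-\zeta},\qquad\frac1{R(z)}=1+\sum_{\mathcal S\setminus\mathcal T}\frac{r_\xi}{z-\xi}.$$

Lagrange's formula gives

$$|r_\xi r_\zeta|=(\xi-\zeta)^2\,|\ell^{\mathcal S}_\xi(\zeta)\,\ell^{\mathcal T}_\zeta(\xi)|\le\bar D^2\Lambda^2 .$$

Since $R(\xi)=0$, some $|r_\zeta|$ is at least $1/q$. Hence every $|r_\xi|$ is at most $q\bar D^2\Lambda^2$, and by symmetry so is every $|r_\zeta|$. It follows that

$$\big|\log|R(z)|\big|\le M:=\log(1+2q^3\bar D^2\Lambda^2)\qquad\text{for }\operatorname{Im}z\ge\frac1{2q}.$$

The function $\vartheta(z)=\sum_{\mathcal S}\arg(z-\xi)-\sum_{\mathcal T}\arg(z-\zeta)$, with arguments in $(0,\pi)$, is a harmonic conjugate of $\log|R|$. The gradient estimate for harmonic functions, on a disc of radius $v/2$, gives $|\partial_v\vartheta(t+\mathrm iv)|\le4M/v$ for $v\ge1/q$.

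Let $t$ be the midpoint of two consecutive nodes of $\mathcal S\cup\mathcal T$. Estimating the $2q$ arguments one by one, we get $|\vartheta(t+\mathrm i/q)-\vartheta(t+\mathrm i0)|\le4$ and $|\vartheta(t+\mathrm iq\bar D)|\le2$. Therefore

$$|\vartheta(t+\mathrm i0)|\le6+4M\log(q^2\bar D).$$

But $\vartheta(t+\mathrm i0)/\pi$ is the difference between the numbers of points of $\mathcal S$ and of $\mathcal T$ to the right of $t$. This proves the claim for half-lines, and hence for intervals and their complements. ∗

**Lemma 4.** Assume (4), and let $q>\Delta:=36a\varepsilon^{-2}\log N$. With probability at least $1-2/N$, there is an $\exp(C\log^2N)$-stable set $\mathcal T$ such that $|\#(\mathcal T\cap I)-q\nu(I)|\le3\Delta$ for all intervals $I$. ∗

**Proof.** In the coordinate $u$, consider the windows $[(k-\Delta)/q,(k+\Delta)/q]\cap[0,1]$, $k=1,\dots,q$. A union $J$ of $m$ consecutive windows has $q\nu(J)\ge\max\{m,\Delta\}$. By (4), its expected number of inputs is at least $(1+\varepsilon/2)q\nu(J)$. By the Chernoff bound, it contains fewer than $m$ inputs with probability at most $e^{-\varepsilon^2\Delta/12}\le N^{-3}$.

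With probability at least $1-1/N$, this happens for no $J$. Each connected component of an arbitrary union of windows is a union of consecutive windows. Hall's marriage theorem therefore assigns distinct inputs to the $q$ windows. They form a set $\mathcal T$ with the stated counts.

Assume (7) and let $\chi_x(x')=\log\max\{\delta(x,x'),s\}$. Both the supremum of $|\chi_x|$ and the variation of $\chi_x$ are at most $C\log N$. By (6), $\int\chi_x\,\mathrm d\nu$ is within $2\sqrt s\le2/q$ of $-\log2$. Integration by parts then gives, for every $x\in X$ and $\zeta\in\mathcal T$,

$$\Big|\sum_{\zeta'\in\mathcal T\setminus\{\zeta\}}\chi_x(\zeta')+q\log2\Big|\le C\Delta\log N.$$

Since $\log|\ell^{\mathcal T}_\zeta(x)|\le\sum_{\zeta'\ne\zeta}\big(\chi_x(\zeta')-\chi_\zeta(\zeta')\big)$, stability follows. ∗

**Proof of Theorem 1(i).** Lemmas 2, 3 and 4 show that, with probability at least $1-C/N$,

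$$|K(I)-d\,\nu(I)|\le C\log^3N\quad\text{for all intervals }I. \tag{8}$$

If $q\le\Delta$, this inequality is trivial.

Divide $X$ into $N$ intervals, called cells, of $\mathbf{Pr}_x$-probability $1/N$. With probability at least $1-C/N$, every cell contains at most $C\log N$ inputs, and Proposition 1 with $t=5\log N$ holds for the at most $N^2$ intervals made of whole cells. Any interval differs from one of these by at most two cells. Hence, without using (4),

$$|N\eta(I)-K(I)|\le C\big(\sqrt{K(I)\log N}+\log N\big)\quad\text{for all intervals }I. \tag{9}$$

Relations (8) and (9) prove (i).

**Proof of Theorem 1(ii).** It suffices to consider subsequences along which each $\nu(I_j)$ converges and $d/N\to\alpha$. By (4), $\alpha<1$. Set $I_0=X$, $k_0=d$ and

$$V_j=\frac{N\eta(I_j)-k_j}{\sqrt{k_j}},\qquad j=0,\dots,r.$$

Fix $\theta\in\mathbb R^{r+1}$, and let $\varphi=\sum_{j=0}^r\theta_j\mathbf 1_{I_j}/\sqrt{k_j}$ and $w=1-\varphi$. Then $\sup|\varphi|=o(\log^{-3}N)$, and

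$$d\int\varphi^2\,\mathrm d\nu=\sum_{j=0}^r\theta_j^2+2\theta_0\sum_{j=1}^r\theta_j\sqrt{\nu(I_j)}$$

converges to a quadratic form $\sigma^2(\theta)$.

Recall that $\mathbf Q_w$ describes the support of a Poisson sample from $\mathbf{Pr}_w$. With probability tending to one, the size of that sample is $m=N(1+o(1))$. For such $m$ and large $N$, the distribution $\mathbf{Pr}_w$ satisfies Conditions 2 and 3 and (4) with $m$, $8a$, $\varepsilon/2$ in place of $N$, $a$, $\varepsilon$. Let $\mathcal G$ be the event (8), with its constant enlarged accordingly. Then $\mathbf Q_w(\mathcal G)\to1$ for every $\theta$.

The function $\varphi$ has a bounded number of steps. Uniformly on $\mathcal G$, therefore, (2) gives

$$\log\frac{\mathrm d\mathbf Q_w}{\mathrm d\mathbf Q_1}=d\int\log(1-\varphi)\,\mathrm d\nu+N\int\varphi\,\mathrm d\eta+o(1)=\theta^TV-\frac{\sigma^2(\theta)}2+o(1).$$

Thus $\int_{\mathcal G}e^{\theta^TV}\mathrm d\mathbf Q_1\to e^{\sigma^2(\theta)/2}$ for all $\theta$. Under $\mathbf Q_1$, the vector $V$ consequently converges to the centered Gaussian law with variance form $\sigma^2$.

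To return to the original sample, multiply by the density (3). It is uniformly bounded, and by Stirling's formula

$$\psi(d+v\sqrt d)\to(1-\alpha)^{-1/2}\exp\Big(-\frac{\alpha v^2}{2(1-\alpha)}\Big)$$

locally uniformly in $v$. So under $\mathbf{Pr}^N$ the vector $V$ converges to the above Gaussian law, reweighted by this function of its coordinate $0$.

Now let $G_1,\dots,G_r$ be independent Gamma variables of shapes $k_1,\dots,k_r$. Let $G_0$ be their sum plus an independent Gamma variable of shape $d-\sum_{j\ge1}k_j$. The vector $((G_j-k_j)/\sqrt{k_j})_{j=0}^r$ has moment generating function

$$\exp\Big(-d\int[\log(1-\varphi)+\varphi]\,\mathrm d\nu\Big)\to e^{\sigma^2(\theta)/2}.$$

Reweighting by $\psi(G_0)$ makes $G_0/N$ a Beta variable with parameters $d$ and $N-q$. It leaves the ratios $G_j/G_0$ unchanged in law and independent of $G_0$. It therefore turns $(G_j/N)_{j=1}^r$ into $(D_j)_{j=1}^r$.

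Hence $(\eta(I_j))_j$ and $(D_j)_j$, standardized in the same way, have the same limit law. Its marginals are continuous, so the distribution functions converge uniformly. □

## 4. PROOFS OF THE OTHER THEOREMS

**Proof of Theorem 2.** Replacing a point $\zeta$ of the Fekete set $\mathcal T$ by an input $x_k$ multiplies the product of distances by $|\ell^{\mathcal T}_\zeta(x_k)|$. So $\mathcal T$ is $1$-stable, and (i) follows from Lemmas 2 and 3 and from (9).

For (ii), it is now enough to show that $\Phi/q\to\nu_\alpha$ weakly, in probability, since $\nu_\alpha$ has no atoms. Call *discrete energy* of a set the average of $-\log\delta$ over its pairs of distinct points. The Fekete set minimizes it among sets of $q$ inputs.

Mark each input independently with probability $\alpha\,\mathrm d\nu_\alpha/\mathrm d\mathbf{Pr}_x$. The number of marks, divided by $q$, tends to one in probability. Given the marks, the inputs are independent. The marked ones have law $\nu_\alpha$ and the others have law $(\mathbf{Pr}_x-\alpha\nu_\alpha)/(1-\alpha)$. Both laws have bounded density with respect to $\nu$.

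Using the marks alone, select $q$ inputs, with as many marked as possible. Since $\log\delta\in L^2(\nu\times\nu)$, their discrete energy has conditional variance $O(1/q)$, and its conditional mean tends to $\mathcal E(\nu_\alpha)$ in probability. So the discrete energy of the Fekete set is at most $\mathcal E(\nu_\alpha)+o(1)$ in probability.

Every subsequence has a further subsequence along which, almost surely, this bound holds and the empirical law of the inputs converges to $\mathbf{Pr}_x$. Any weak limit $\mu$ of $\Phi/q$ then satisfies $\alpha\mu\le\mathbf{Pr}_x$. Truncating the kernel $-\log\delta$, passing to the limit and removing the truncation gives $\mathcal E(\mu)\le\mathcal E(\nu_\alpha)$. By uniqueness, $\mu=\nu_\alpha$. □

**Proof of Theorem 3(i).** Condition on the inputs, and put $T=N^{2a+4}$ and $n=q_\kappa(A)$. We work on the event $\max_k|y_k|\le N^a$, whose complement has probability at most $a/N$. On it $h^*\le N^a$, and the vector of fitted values is $Ub$ with $\|b\|\le2N^{a+1/2}$.

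Let $m$ be the least integer not smaller than $\kappa n/(\kappa-1)+3$. We bound the probability that $K(A)\ge m$, and may assume $m\le d$. Let $J$ index $m$ inputs in $A$. If they are all of support, then $y_J=U_Jb+h^*e$ for a sign vector $e$. Thus $y_J$ lies in the image of the ball of radius $3N^{a+1/2}$ under the matrix $[U_J\ \ e/\sqrt m]$.

The largest singular value of this matrix is at most $\sqrt2$. By interlacing, its $(k+1)$-th singular value is at most the $k$-th of $U_A$. The latter is at most $1$, and at most $T^{-\kappa}$ if $k>n$. The image of the ball therefore has volume at most

$$\sqrt2\,(6N^{a+1/2})^m\,T^{-\kappa(m-1-n)}.$$

The density of $y_J$ is at most $N^{am}$, and there are at most $(2N)^m$ choices of $J$ and $e$. Since $12\sqrt2\,N^{2a+3/2}\le T$, the probability of $K(A)\ge m$ together with our event is at most

$$T^{m-\kappa(m-1-n)}\le T^{-1}\le N^{-6}.$$

Proposition 1 with $t=5\log N$ now gives (i). The same estimates give (i) simultaneously for any $N^2$ fixed sets, with probability at least $1-C/N$.

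**Proof of Theorem 3(ii).** We bound the local dimension of a box. In the coordinates $u$, divide the domain into cubes of side $1/(8pq_0)$. Each has probability at least $2\log N/N$, so all contain an input with probability at least $1-1/N$. By Bernstein's inequality, the partial derivatives in $u$ of a model function $g$ are at most $\pi q_0\sup|g|$. Hence

$$\sup|g|\le2\max_k|g(x_k)|. \tag{10}$$

Consider first one variable and an interval $I$. We use a multipole expansion, as in Dutt et al. [1996]. Interpolate at the nodes $u=(k-\frac12)/q_0$, $k=1,\dots,q_0$. The Lagrange functions are bounded by $2$. They have the form $b_k\,\omega(x)/(z-z_k)$, where $z=x$ in case (P), $z=e^{\mathrm ix}$ in case (T), and $z_k$ is the value of $z$ at the $k$-th node.

Keep unchanged the at most $q_0\nu(I)+3$ terms whose nodes are within $1/q_0$ of $I$ in the coordinate $u$. In the coordinate $z$, the other nodes are at distance at least $1/(Cq_0^2)$ from $I$. Sorting them dyadically by this distance, we can split them into at most $C\log N$ groups, each of diameter at most half its distance from $I$.

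In each group choose a node $\bar z$, and replace

$$\frac1{z-z_k}\qquad\text{by}\qquad\sum_{l=0}^{m-1}\frac{(z_k-\bar z)^l}{(z-\bar z)^{l+1}}.$$

On $I$, the relative error is at most $2^{-m}$. Taking real parts, we obtain a linear operator of rank at most $q_0\nu(I)+Cm\log N$ that reproduces every $g$ on $I$ within $2q_02^{-m}\sup|g|$.

Apply such an operator in each variable. On the box $A$, the resulting error is at most $\big((1+2q_02^{-m})^p-1\big)\sup|g|$. For a suitable $m\le C\kappa\log N$, this is at most $T^{-\kappa}\sup|g|/(2\sqrt N)$. By (10), $U_A$ is then within $T^{-\kappa}$, in operator norm, of a matrix whose rank is at most the product of the $p$ ranks. So

$$q_\kappa(A)\le\prod_{j=1}^p\big(q_0\nu(I_j)+C\kappa\log^2N\big).$$

Take $\kappa=1+4/\gamma$, and apply (i) to the at most $N^2$ boxes whose endpoints, in the coordinates $u$, are multiples of $1/q_0$. Any box $A$ is contained in one of them, $A'$, whose sides are longer by at most $2/q_0$. If $\min_jq_0\nu(I_j)\ge C\gamma^{-2}\log^2N$ with $C$ large enough, then $q_\kappa(A')\le(1+\gamma/4)\,q\nu^p(A)$, and the remainder in (i) is at most $(\gamma/4)\,q\nu^p(A)$. Therefore

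$$N\eta(A)\le N\eta(A')\le\big((1+\gamma/4)^2+\gamma/4\big)\,q\nu^p(A)\le(1+\gamma)\,q\nu^p(A).\qquad\square$$
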